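# Universal Noise for Location Privacy: Twice the Budget Suffices for All Increasing Losses of the Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best noise for protecting a location usually depends on the loss function of the service that receives it. We show that a bounded increase of the privacy budget removes this dependence. We work in the ℓ-privacy model of ElSalamouny and Gambs, on the plane or on any finite-dimensional normed space, and measure utility by the expected loss at the worst location. For every nondecreasing ℓ that some noise function satisfies, we construct a single 2ℓ-private circular noise function that is at least as accurate as every ℓ-private mechanism, symmetric or not, for all nondecreasing losses of the distance at once. The factor 2 cannot be reduced in any dimension. For (D, ε)-location privacy on the line and on the plane, we determine exactly the least budget with this property. We then allow the loss to depend on the direction of the error, provided that its sublevel sets are bounded, convex and symmetric. In dimension n, the budget (n+1)·min{ℓ+6, 350ℓ} then suffices, and the leading coefficient n+1 is optimal. Finally, we prove that ε-geo-indistinguishability is, up to equivalence, the only one of these models in which the losses of the distance require no additional budget.

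**Keywords.** Location privacy, Differential privacy, Noise functions, Universal optimality, Majorization, Geo-indistinguishability.

## 1 Introduction

A smartphone typically supplies the position of its owner to many location-based services (LBSs), and these services are harmed by noise in different ways. A navigation service needs a small average error. A search for nearby shops needs the error to stay within its retrieval radius, while a weather service is only affected by very large errors. Sending each of them a separately tuned report is costly, because the privacy losses of independent reports add up. It would be better to release one report that suits them all.

ElSalamouny and Gambs [1] proposed a general model for such releases, called ℓ-privacy, in which a function ℓ(d) bounds the distinguishability of two locations at distance d. Its main instances are ε-geo-indistinguishability [2] and (D, ε)-location privacy. The latter is the constraint that standard differential privacy [3] places on noise added to a query of sensitivity D. They asked which noise function minimizes a given loss under ℓ-privacy.

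The known answers are of two kinds. Under geo-indistinguishability, the Laplacian function is the best noise for all increasing losses [4]. Under (D, ε)-location privacy, the best noise is a stepping (or staircase) function whose steps must be tuned to the loss [1, 5, 6]. This tuning matters: we will see that every (D, ε)-private mechanism is worse than the optimum, for some increasing loss, by a factor of order at least $e^{\varepsilon/2}$.

We therefore ask how much additional privacy budget a single mechanism needs in order to match all the tuned mechanisms exactly. We call such a mechanism *universal*. Throughout, ℓ is nondecreasing and is satisfied by some noise function. Mechanisms are private on the entire space and are compared by their expected loss at the worst location. Our contributions and the plan of the paper are as follows.

- After discussing earlier work (Section 2), we define universality and reduce it to a property of noise functions (Section 3).
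- We construct a circular noise function that is universal for the increasing losses of the distance and whose distinguishability is at most
$$\ell^{\oplus}(d)=\sup_{0\le s\le d}\big(\ell(s)+\ell(d-s)\big)\le 2\ell(d).$$
This holds in every dimension and norm, and ℓ need not be continuous, concave or a metric. For (D, ε)-location privacy, any factor below 2 leaves an exponentially large gap in utility as ε grows (Section 4).
- We find the least budget of a universal mechanism for (D, ε)-location privacy on the line and on the plane, together with an explicit noise function that attains it. On the line this budget is $2\ln\frac{1+e^\varepsilon}{2}$ (Section 5).
- We treat losses with arbitrary bounded, convex and symmetric sublevel sets. Up to an additive term depending only on the dimension n, the factor 2 becomes n+1, which is again optimal (Section 6).
- We prove that, for the losses of the distance, a universal mechanism exists at the original budget only when the model is equivalent to geo-indistinguishability (Section 7). We conclude in Section 8.

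## 2 Related Work

The closest work is the sequel [4] to [1]. It proves that an optimal noise function exists within a large parametric class, for a fixed loss. It also proves that the planar Laplacian is the optimal symmetric mechanism for geo-indistinguishability under every increasing loss. Related results for the squared error appear in [7]. Our Theorem 8 recovers the existence of such a loss-independent optimum when ℓ is linear, and our Theorem 19 is its converse. Mechanisms tailored to a prior on a finite set of locations can be computed by linear programming [8]. We do not compete with these, since our benchmark involves no prior.

For standard differential privacy, staircase noise is due to Geng and Viswanath [5] and to Soria-Comas and Domingo-Ferrer [9]. Its optimality for vectors was conjectured in [10] and proved by Kulesza, Suresh and Wang [6], when sensitivity and error are measured in the same norm. Melbourne, Diaz and Asoodeh [11] treat norm-monotone costs using rearrangement, a tool that we also use. In all of these works the step is chosen for a given loss. Our Lemma 11 is an instance of this theory, and we prove it because we need the position of the optimal step.

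Universal optimality was introduced by Ghosh, Roughgarden and Sundararajan [12] for counting queries, and extended to minimax users in [13]. Brenner and Nissim [14] showed that it fails for sums and histograms, and [15] studies it for metric privacy. That notion also ranges over priors and lets each user remap the output. Ours fixes the worst-case criterion and lets every service use the report as it is. The recent paper [16] measures a price of universality by the utility lost at a fixed budget. Awan and Ramasethu [17] identify stochastically smallest scalar noise under f-differential privacy when an infinitely divisible family of trade-off functions is prescribed.

We instead keep the utility exact and increase the budget. Comparisons of this type are known as resource augmentation, a classical example being the theorem of Bulow and Klemperer [18]. Our construction is a least upper bound in the majorization order, which is a standard object [19]. Our contribution is to show that this upper bound is still private.

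## 3 A Framework for Universal Mechanisms

In this section, we recall the privacy model, specify the loss functions, and show that it is enough to compare noise functions.

### 3.1 Mechanisms and ℓ-Privacy

Locations are points of $\mathbb R^n$ with a norm $|\cdot|$, the main case being the Euclidean plane. We write $B_r$ for the closed ball of radius r around the origin, and $\kappa=\mathrm{vol}(B_1)$. A *mechanism* $\mathcal K$ is a Markov kernel from $\mathbb R^n$ to itself. A *distinguishability function* is a nondecreasing map $\ell:[0,\infty)\to[0,\infty]$ with $\ell(0)=0$ and $\ell(d_0)<\infty$ for some $d_0>0$. A constraint in which ℓ is infinite is void.

**Definition 1.** (ℓ-privacy [1]) A mechanism $\mathcal K$ is *ℓ-private* if, for all locations x, y and all Borel sets S,
$$P(\mathcal K(x)\in S)\le e^{\ell(|x-y|)}\,P(\mathcal K(y)\in S).$$

The choice $\ell(d)=\varepsilon d$ gives ε-geo-indistinguishability. The function $\ell_{D,\varepsilon}$, equal to ε on $(0,D]$ and infinite beyond D, gives (D, ε)-location privacy.

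A *noise function* is a Borel probability density F, and we write $F(S)=\int_SF$. We identify F with the *symmetric mechanism* that adds to the location a vector drawn from F. The function F is *circular* if $F(u)$ depends only on $|u|$. As in [4], no continuity is required.

**Definition 2.** (Constrained functions) A Borel function $F:\mathbb R^n\to[0,\infty)$ is *ℓ-constrained* if $F(u)\le e^{\ell(|u-v|)}F(v)$ for all u, v. We denote by $\mathcal N_\ell$ the set of ℓ-constrained noise functions, and say that ℓ is *feasible* if $\mathcal N_\ell\ne\emptyset$.

Every member of $\mathcal N_\ell$ is an ℓ-private mechanism. Averaging the constraint over $v\in u+B_{d_0}$ shows that all of them are bounded by $e^{\ell(d_0)}/\mathrm{vol}(B_{d_0})$.

Different functions ℓ may describe the same model. Define the *closure*
$$\ell^*(d)=\inf\Big\{\sum_{i=1}^k\ell(d_i)\ :\ k\ge1,\ d_i\ge0,\ \sum_{i=1}^k d_i=d\Big\}.$$
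It is finite, nondecreasing, subadditive and at most ℓ. Chaining the constraints along a segment shows that ℓ-privacy and $\ell^*$-privacy coincide, and that $\mathcal N_\ell=\mathcal N_{\ell^*}$.

Every $F\in\mathcal N_\ell$ satisfies $F(u)\ge F(0)e^{-\ell^*(|u|)}>0$, and $e^{-\ell^*(|u|)}$ is itself ℓ-constrained. Hence ℓ is feasible if and only if $e^{-\ell^*(|u|)}$ is integrable.

### 3.2 Utility Model

**Definition 3.** (Loss functions) A Borel function $\mathcal L:\mathbb R^n\to[0,\infty)$ is a *distance-based loss* if it is a nondecreasing function of $|u|$. It is a *directional loss* if, for every $t<\sup\mathcal L$, the set $\{\mathcal L\le t\}$ is bounded, convex and symmetric about the origin.

Every distance-based loss is directional. So is the *binary loss* of a bounded symmetric convex Borel set C, which equals 0 on C and 1 elsewhere. We put
$$\Psi(\mathcal K,\mathcal L)=\sup_x\ \mathbb E\,\mathcal L(\mathcal K(x)-x),\qquad \mathrm{OPT}(\ell,\mathcal L)=\inf_{\mathcal K\ \ell\text{-private}}\Psi(\mathcal K,\mathcal L).$$
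For a symmetric mechanism and a distance-based loss, Ψ is the prior-independent expected loss of [1].

**Definition 4.** (Universal mechanism) A mechanism $\mathcal K$ is *universal for ℓ* if $\Psi(\mathcal K,\mathcal L)\le\mathrm{OPT}(\ell,\mathcal L)$ for every distance-based loss. It is *directionally universal for ℓ* if this holds for every directional loss.

A universal mechanism need not be ℓ-private. Our question is how private it can be.

### 3.3 Role of Noise Functions

The following lemma is the averaging argument of Hunt and Stein, applied to private mechanisms.

**Lemma 5 (Averaging).** *For every ℓ-private mechanism $\mathcal K$, there is an ℓ-constrained function F with $\int F\le1$ such that every directional loss satisfies*
$$\Psi(\mathcal K,\mathcal L)\ge\int_0^{\sup\mathcal L}\big(1-F(\{\mathcal L\le t\})\big)\,dt.$$

*Proof.* Let $\mu_j$ be the law of $\mathcal K(X_j)-X_j$, where $X_j$ is uniform on $B_j$. Pass to a subsequence that converges vaguely to a measure μ of mass at most 1. Let $f\ge0$ be continuous with compact support, and let $\ell(|v|)<\infty$. Privacy gives
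$$\mathbb E f(\mathcal K(x)-x+v)\le e^{\ell(|v|)}\,\mathbb E f(\mathcal K(x-v)-(x-v)).$$
Average this over $x\in B_j$. The symmetric difference of $B_j$ and $B_j-v$ has volume $o(\mathrm{vol}\,B_j)$. In the limit we obtain $\mu(S-v)\le e^{\ell(|v|)}\mu(S)$ for all Borel sets S.

Averaging over $v\in B_{d_0}$ then gives $\mu(S)\le e^{\ell(d_0)}\mathrm{vol}(S)/\mathrm{vol}(B_{d_0})$. By the Lebesgue differentiation theorem,
$$F(u)=\limsup_{k\to\infty}\ \mu(u+B_{1/k})/\mathrm{vol}(B_{1/k})$$
is a density of μ. By the inequality for translates, it is ℓ-constrained at all pairs of points.

A bounded convex set C has compact closure and a boundary of measure zero, so $\limsup_j\mu_j(C)\le F(C)$. For every j we have $\Psi(\mathcal K,\mathcal L)\ge\int_0^{\sup\mathcal L}(1-\mu_j(\{\mathcal L\le t\}))\,dt$. Fatou's lemma completes the proof. ∎

If ℓ is not feasible then $F=0$, and every ℓ-private mechanism has the worst possible value $\sup\mathcal L$. Assuming feasibility thus excludes only useless models.

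**Corollary 6 (Characterization of universality).** *Let ℓ be feasible.*

1. *A noise function U is universal for ℓ if and only if $U(B_\alpha)\ge F(B_\alpha)$ for all $\alpha>0$ and $F\in\mathcal N_\ell$. It is directionally universal if and only if the same holds for all bounded symmetric convex sets.*
2. *If some ℓ′-private mechanism is universal (or directionally universal) for ℓ, then so is some member of $\mathcal N_{\ell'}$.*

*Proof.* In the first statement, necessity follows from binary losses. For sufficiency, the function given by Lemma 5 is a multiple, by a factor at most 1, of a member of $\mathcal N_\ell$. Compare its bound with $\Psi(U,\mathcal L)=\int_0^{\sup\mathcal L}(1-U(\{\mathcal L\le t\}))\,dt$.

For the second statement, apply Lemma 5 to the ℓ′-private mechanism and to binary losses. The resulting function gives each set of the relevant family at least as much mass as any $F\in\mathcal N_\ell$ does. Large balls show that its total mass is 1, so the first statement applies. ∎

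The model also covers symmetric mechanisms on a closed circular region of diameter W. Such a mechanism is ℓ-private on the region exactly when it is private on the entire space for the function equal to ℓ on $[0,W]$ and infinite beyond W.

## 4 Universal Noise Functions

We now construct a universal noise function for an arbitrary feasible ℓ. We first express privacy in terms of level sets.

### 4.1 Privacy and Level Sets

For a noise function F and $c>0$, let
$$V_F(c)=\mathrm{vol}\{F>c\},\qquad \rho_F(c)=(V_F(c)/\kappa)^{1/n}.$$
We use the Brunn–Minkowski inequality [20]: for nonempty compact sets, $\mathrm{vol}(A+B)^{1/n}\ge\mathrm{vol}(A)^{1/n}+\mathrm{vol}(B)^{1/n}$.

**Lemma 7 (Growth of level sets).**

1. *Let $F\in\mathcal N_\ell$. If $\rho_F(c)>0$ and $\ell(d)\le\ln(c/c')$, then $\rho_F(c')\ge\rho_F(c)+d$.*
2. *Let $\rho:(0,\infty)\to[0,\infty)$ be nonincreasing, right-continuous and eventually zero. Put $U(u)=\sup\{c:\rho(c)>|u|\}$, with $\sup\emptyset=0$. Then $\{U>c\}$ is the open ball of radius $\rho(c)$. Moreover, U is ℓ-constrained provided that, for all $d\ge0$ and all $c,c'$ in some dense subset of $(0,\infty)$,*
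$$\rho(c)>0\ \text{ and }\ \ell(d)<\ln(c/c')\quad\Longrightarrow\quad\rho(c')\ge\rho(c)+d.$$

*Proof.* For the first statement, $\{F>c\}+B_d\subseteq\{F>c'\}$. Apply the Brunn–Minkowski inequality to $B_d$ and to compact subsets of $\{F>c\}$.

For the second, the description of $\{U>c\}$ follows from right-continuity. Suppose that $U(u)>e^{\ell(d)}U(v)$ with $d=|u-v|$. Choose $c<U(u)$ and $c'>U(v)$ in the dense set, with $\ln(c/c')>\ell(d)$. Then $\rho(c)>|u|$, and $\rho(c')\le|v|\le|u|+d<\rho(c)+d$. This contradicts the hypothesis. ∎

Taking $\rho=\rho_F$ shows that the symmetric decreasing rearrangement of a member of $\mathcal N_\ell$ belongs to $\mathcal N_\ell$. This rearrangement does not decrease the mass of any ball $B_\alpha$.

### 4.2 The Construction

**Theorem 8 (Twice the budget suffices).** *Let ℓ be a feasible distinguishability function, and let*
$$\ell^\oplus(d)=\sup_{0\le s\le d}\big(\ell(s)+\ell(d-s)\big)\le2\ell(d).$$
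*There is a circular noise function $U\in\mathcal N_{\ell^\oplus}$, nonincreasing in $|u|$, that is universal for ℓ. More strongly,*
$$U(B_\alpha)\ge F(S)\quad\text{for all }F\in\mathcal N_\ell\text{ and all Borel sets }S\text{ with }\mathrm{vol}(S)=\mathrm{vol}(B_\alpha).\tag{1}$$

*Proof.* For $c\ge0$, define
$$H_F(c)=\int(F-c)_+=\int_c^\infty V_F(w)\,dw,\qquad H(c)=\sup_{F\in\mathcal N_\ell}H_F(c).$$
The function H is convex and nonincreasing, and $H(0+)=H(0)=1$. It vanishes for large c because $\mathcal N_\ell$ is uniformly bounded.

Let $V(c)$ be minus the right derivative of H, and let $\rho=(V/\kappa)^{1/n}$. Let U be the circular function associated with ρ by Lemma 7. Then $V_U=V$, so $\int(U-c)_+=H(c)$ for all c. In particular $\int U=1$.

*Utility.* Let c be the value of U at distance α. Since $U\ge c$ on $B_\alpha$ and $U\le c$ outside,
$$U(B_\alpha)=H(c)+c\,\mathrm{vol}(B_\alpha)\ge H_F(c)+c\,\mathrm{vol}(S)\ge F(S).$$
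This is (1), and universality follows from Corollary 6.

*Privacy.* Let $c>c'$ be points at which H is differentiable, with $\rho(c)>0$ and $\ln(c/c')>\ell^\oplus(d)$. By Lemma 7, it suffices to prove that $\rho(c')\ge\rho(c)+d$. The difficulty is that the suprema at c and at c′ may be approached by unrelated noise functions.

Choose $F_j,G_j\in\mathcal N_\ell$ with $H_{F_j}(c)\to H(c)$ and $H_{G_j}(c')\to H(c')$. By the convexity of $H_{F_j}$, every $\eta>-c$ satisfies
$$H(c+\eta)\ge H_{F_j}(c+\eta)\ge H_{F_j}(c)-\eta V_{F_j}(c).$$
Let $j\to\infty$, and then let η tend to 0 from each side. This gives $V_{F_j}(c)\to V(c)$. The same argument applies at c′, and hence
$$\rho_{F_j}(c)\to\rho(c),\qquad\rho_{G_j}(c')\to\rho(c').\tag{2}$$

Next we find an intermediate level at which the two functions can be compared. Since $H_{G_j}(c)\le H(c)$ and $H_{F_j}(c')\le H(c')$,
$$\int_{c'}^{c}\big(V_{G_j}(w)-V_{F_j}(w)\big)\,dw\ \ge\ \big(H_{G_j}(c')-H(c')\big)+\big(H_{F_j}(c)-H(c)\big)\ \longrightarrow\ 0.$$
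Thus there are levels $w_j\in(c',c)$ with $V_{G_j}(w_j)\ge V_{F_j}(w_j)-o(1)$. As the n-th root is uniformly continuous,
$$\rho_{G_j}(w_j)\ge\rho_{F_j}(w_j)-o(1).\tag{3}$$

Define
$$s_j=\sup\{s\in[0,d]:\ell(s)\le\ln(c/w_j)\},\qquad t_j=\sup\{t\in[0,d]:\ell(t)\le\ln(w_j/c')\}.$$
We have $s_j+t_j\ge d$. Otherwise, any $s\in(s_j,d-t_j)$ would satisfy $\ell(s)+\ell(d-s)>\ln(c/c')>\ell^\oplus(d)$, which is impossible.

For large j, both $\rho_{F_j}(c)$ and $\rho_{G_j}(w_j)$ are positive, by (2), (3) and $\rho(c)>0$. Apply Lemma 7 to $G_j$ between the levels $w_j$ and c′, and to $F_j$ between the levels c and $w_j$. We obtain
$$\rho_{G_j}(c')\ge\rho_{G_j}(w_j)+t_j\ge\rho_{F_j}(w_j)+t_j-o(1)\ge\rho_{F_j}(c)+d-o(1).$$
By (2), the limit of this inequality is $\rho(c')\ge\rho(c)+d$. ∎

The proof explains the factor 2. Although U is assembled from infinitely many noise functions, any two of its levels can be connected through only two of them.

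**Example 9.** (Particular models) If $\ell(d)=\varepsilon d$ then $\ell^\oplus=\ell$. If $\ell(d)=\varepsilon d^\beta$ with $0<\beta<1$, then $\ell^\oplus=2^{1-\beta}\ell$. If $\ell(d)=\varepsilon_0+\varepsilon d$ for $d>0$, only the constant term is doubled. For (D, ε)-location privacy, the function U satisfies (D, 2ε)-location privacy.

### 4.3 Necessity of the Factor Two

With a smaller factor, even approximate universality is impossible.

**Proposition 10 (The factor 2 is optimal).** *There is a constant $c>0$, depending only on n, with the following property. Let $\varepsilon\ge1$ and $A\ge1$. If a (D, ε′)-private mechanism $\mathcal K$ satisfies $\Psi(\mathcal K,\mathcal L)\le A\cdot\mathrm{OPT}(\ell_{D,\varepsilon},\mathcal L)$ for all distance-based losses, then*
$$A^2e^{\varepsilon'}\ge c\,e^{2\varepsilon}.$$

*Proof.* By scaling, assume $D=1$. Put $q=e^{-\varepsilon}$ and $\eta=Aq$. We must bound $\eta^2e^{\varepsilon'}$ from below, so we may assume that η is smaller than any fixed constant.

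Let $C\subseteq B_1$ be a compact symmetric convex set of positive volume. The function $q^{\lceil\mathrm{dist}(u,C)\rceil}$ is $\ell_{1,\varepsilon}$-constrained and equals 1 on C. Its integral outside C is at most $c_1\kappa q$, where $c_1=\sum_{k\ge1}e^{1-k}(k+1)^n$. The optimal value for the binary loss of C is therefore at most $c_1\kappa q/\mathrm{vol}(C)$. Applying Lemma 5 to $\mathcal K$ gives an $\ell_{1,\varepsilon'}$-constrained function F, with $\int F\le1$, such that
$$1-F(C)\le c_1\kappa\eta/\mathrm{vol}(C)\tag{4}$$
whenever the hypothesis covers the binary loss of C. Here it covers the balls centered at the origin.

By (4) with $C=B_{1/4}$, some point $v\in B_{1/2}\setminus B_{1/4}$ satisfies $F(v)\le c_2\eta/\kappa$, where $c_2$ depends only on n. By (4) again, the centered ball of volume $2c_1\kappa\eta$ has mass at least 1/2. For small η this ball lies in $B_{1/2}$, and it contains a point u with $F(u)\ge1/(4c_1\kappa\eta)$. Since $|u-v|\le1$, we have $F(u)\le e^{\varepsilon'}F(v)$. Hence $\eta^2e^{\varepsilon'}\ge1/(4c_1c_2)$. ∎

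For $A=1$, this shows that a universal mechanism needs $\varepsilon'\ge2\varepsilon-O(1)$. For $\varepsilon'=\varepsilon$, it gives the gap of order $e^{\varepsilon/2}$ announced in the introduction.

## 5 The Exact Price for (D, ε)-Location Privacy

For moderate ε, much less than twice the budget is needed. In this section we find the exact amount for $n\in\{1,2\}$. We measure distances in units of D, so that $D=1$, and write $\ell=\ell_{1,\varepsilon}$ and $q=e^{-\varepsilon}$.

### 5.1 Stepping Functions

Let J be geometric, with $P(J=k)=(1-q)q^k$ for $k\ge0$ and mean $m=q/(1-q)$. Define
$$Q(s)=\mathbb E(s+J)^n,\qquad g(s)=\mathbb E[J(s+J)^{n-1}]/Q(s)^2.$$
On the line, $Q(s)=s+m$ and $g(s)=m/(s+m)^2$. On the plane,
$$Q(s)=(s+m)^2+m(1+m),\qquad g(s)=\frac{m(s+1+2m)}{Q(s)^2}.$$
In both cases $g(0)=1/Q(0)$, and g is strictly decreasing on $[0,1]$. On the plane, this follows by differentiating $\ln g$ and using $Q(s)\le(s+m)(s+1+2m)$.

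For $s\in(0,1]$, the *stepping function* $F_s\in\mathcal N_\ell$ equals $q^k/(\kappa Q(s))$ on the shell $s+k-1<|u|\le s+k$, for each $k\ge0$. Let $\Gamma(\alpha)=\sup_{F\in\mathcal N_\ell}F(B_\alpha)$. The function Γ is continuous because $\mathcal N_\ell$ is uniformly bounded.

**Lemma 11 (Optimal step for a binary loss).** *If $\alpha=s+j$ with $s\in(0,1]$ and $j\ge0$ an integer, then*
$$\Gamma(\alpha)=F_s(B_\alpha)=1-q^j\,\frac{Q(\alpha)-\alpha^n}{Q(s)}.\tag{5}$$
*In particular, $\Gamma(s)=s^n/Q(s)=\int_0^sg(r)\,nr^{n-1}dr$ on $[0,1]$.*

*Proof.* The formula for $F_s(B_\alpha)$ follows by summing over the shells, and the last identity follows by differentiation. It remains to prove that $F_s$ is optimal.

Let $\gamma=F_s(B_\alpha)$, and define
$$h(x)=\min(x_+,\alpha)^n-\gamma x_+^n,\qquad\Phi(x)=\sum_{k\in\mathbb Z}q^kh(x+k).$$
The function h is nondecreasing up to α and decreasing afterwards. Since $F_s$ is proportional to $\sum_{k\ge0}q^k\mathbf 1_{B_{s+k}}$, we have $\Phi(s)=0$. Since $\Phi(x+1)=\Phi(x)/q$, it follows that $\Phi(\alpha-1)=\Phi(\alpha)=0$. Almost everywhere on $(\alpha-1,\alpha)$,
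$$\frac{\Phi'(x)}n=(1-\gamma)\sum_{k\le0,\ x+k>0}q^k(x+k)^{n-1}-\gamma\sum_{k\ge1}q^k(x+k)^{n-1}.$$
This is negative for $x<0$, and its quotient by $x^{n-1}$ is nondecreasing for $x>0$. Its sign can therefore only change from negative to positive, so $\Phi\le0$ on $[\alpha-1,\alpha]$.

For any $F\in\mathcal N_\ell$, decomposing into level sets gives
$$F(B_\alpha)-\gamma\le\kappa\int_0^\infty h(\rho_F(c))\,dc=\kappa\int_q^1\sum_{k\in\mathbb Z}q^kh(\rho_F(cq^k))\,dc.$$
Fix c and write $\rho_k=\rho_F(cq^k)$. These radii vanish for very negative k and are positive for large k. By Lemma 7, $\rho_{k+1}\ge\rho_k+1$ whenever $\rho_k>0$. Shifting the index multiplies the sum by a positive number, so we may assume that $\rho_0<\alpha\le\rho_1$.

Take $x=\max(\rho_0,\alpha-1)$ if $\rho_0>0$, and $x=\alpha-1$ otherwise. Then $\rho_k\le(x+k)_+\le\alpha$ for $k\le0$, and $\alpha\le x+k\le\rho_k$ for $k\ge1$. Hence $\sum_kq^kh(\rho_k)\le\Phi(x)\le0$. ∎

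### 5.2 The Most Private Universal Noise Function

For $p\in(0,1)$, define
$$R_p(s+k)=p^k\max\{g(s),\ p\,g(0)\}\qquad(0\le s<1,\ k=0,1,\dots),$$
$$M(p)=\int_0^\infty R_p(r)\,nr^{n-1}dr.$$
Within each period, $R_p$ follows the curve g until it reaches the floor imposed by privacy. The function M is continuous and strictly increasing, with $M(0+)=\Gamma(1)<1$ and $M(1-)=\infty$. Let $p^*$ be the unique solution of $M(p)=1$.

**Theorem 12 (Exact price of universality).** *Let $n\in\{1,2\}$. There is a (D, ε′)-private mechanism that is universal for $\ell_{D,\varepsilon}$ if and only if $\varepsilon'\ge\ln(1/p^*)$. For $D=1$, the noise function $U(u)=R_{p^*}(|u|)/\kappa$ attains this bound.*

*Proof.* For a given p, let $\sigma=\sup\{s\in[0,1]:g(s)\ge p\,g(0)\}$, which is positive. Then $R_p=g$ on $[0,\sigma)$ and $R_p=p\,g(0)$ on $[\sigma,1]$.

*Necessity.* Let $p=e^{-\varepsilon'}$. By Corollary 6 and rearrangement, there is a universal noise function $R(|u|)/\kappa$ in $\mathcal N_{\ell_{1,\varepsilon'}}$ with R nonincreasing. Let $I(s)=\int_0^sR(r)\,nr^{n-1}dr$, and define $I_p$ from $R_p$ in the same way.

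Universality gives $I\ge\Gamma$. Letting $s\to0$ yields $R(0)\ge g(0)$, and privacy then gives $R\ge p\,g(0)$ on $[0,1]$. The bound $I\ge\Gamma$ on $[0,\sigma]$ and this floor on $[\sigma,1]$ together show that $I\ge I_p$ on $[0,1]$.

Privacy also gives $R(s+k)\ge p^kR(s)$. The weight $w(s)=\sum_{k\ge0}p^k(1+k/s)^{n-1}$ is nonnegative and nonincreasing, so
$$1\ge\int_0^1w\,dI\ge\int_0^1w\,dI_p=M(p).$$
Hence $p\le p^*$.

*Sufficiency.* Let $p=p^*$ and $R=R_p$. This function is nonincreasing and satisfies $R(r+1)=pR(r)$, so U is $(1,\ln(1/p))$-private. We must show that $\Delta(\alpha)=U(B_\alpha)-\Gamma(\alpha)$ is nonnegative. This holds on $[0,1]$ because $R\ge g$ on $[0,1)$. For $\alpha=s+j$ with $j\ge1$, we distinguish two cases.

*Case 1: $s\in[\sigma,1]$.* Let $a_k$ and $b_k$ be the masses that U and $F_s$ give to the shell $s+k-1<|u|\le s+k$. Extend R to $(-1,0)$ by $R(r)=R(r+1)/p$. Then
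$$a_k/b_k=Q(s)\,(p/q)^kE_k,$$
where $E_k$ is the average of $R(s-y)$ over $0\le y<\min(1,s+k)$ with weight $(s+k-y)^{n-1}$.

We claim that the sequence $(E_k)_{k\ge0}$ is concave. The function $y\mapsto R(s-y)$ is nondecreasing, and it is constant on $[s,1)$ because $s\ge\sigma$. Almost everywhere, it is thus a constant plus a nonnegative mixture of indicators $\mathbf 1_{y>z}$ with $z\in[0,s]$. It suffices to check the claim for the averages $e_k$ of one such indicator.

On the line, $e_0=1-z/s\le1-z=e_1=e_2=\cdots$, which is a concave sequence. On the plane,
$$e_0=\Big(1-\frac zs\Big)^2\le(1-z)\Big(1-\frac zs\Big),\qquad e_k=(1-z)\Big(1-\frac z{2s+2k-1}\Big)\quad(k\ge1).$$
This sequence is concave for $k\ge1$. Moreover $e_0+e_2\le2e_1$, because $1/s\ge2/(2s+1)$. The claim follows.

Consequently $a_k/b_k$ is log-concave in k. Since $a_0\ge b_0$, the indices with $a_k\ge b_k$ form an initial segment. Both sequences sum to 1, so every partial sum of $a_k-b_k$ is nonnegative. By Lemma 11, this says that $\Delta(s+j)\ge0$.

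*Case 2: $s\in(0,\sigma)$.* Case 1, applied with the values 1 and σ, gives $\Delta(j)\ge0$ and $\Delta(j+\sigma)\ge0$. Between these points $R(j+s)=p^jg(s)$, and we differentiate (5). On the line, $\Delta'(j+s)=(p^j-q^j)g(s)$ has constant sign.

On the plane, (5) reads $1-\Gamma(j+s)=q^j\big(1-\Gamma(s)+2jm/Q(s)\big)$. This gives
$$\Delta'(j+s)=2(s+j)\,g(s)\left[p^j-q^j+\frac{j\,q^j(1-s)}{(s+j)(s+1+2m)}\right].$$
The bracket is decreasing in s, so the sign of Δ′ can only change from positive to negative. In both dimensions, the minimum of Δ on $[j,j+\sigma]$ is therefore attained at an endpoint, where it is nonnegative. ∎

**Example 13.** (Values of the price) On the line, take $p=m^2/(m+\frac12)^2$. Then $\sigma=\frac12$, and
$$(1-p)M(p)=\Gamma(\tfrac12)+\tfrac12g(\tfrac12)=\frac{m+1/4}{(m+1/2)^2}=1-p.$$
Thus $p=p^*$, and the least budget of a universal mechanism is
$$\varepsilon'=2\ln\frac{1+e^\varepsilon}2=\varepsilon+2\ln\cosh\frac\varepsilon2.$$
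On the plane, $p^*$ is the root of
$$\int_0^1\max\{g(s),\,p\,g(0)\}\left(\frac{2s}{1-p}+\frac{2p}{(1-p)^2}\right)ds=1.$$
For $\varepsilon=1$, numerical evaluation gives $\varepsilon'\approx1.17$. About 17% of additional budget thus replaces the whole family of tuned stepping functions. The resulting noise can be sampled with the algorithm for circular functions in [1].

## 6 Generalizing to Direction-Dependent Loss Functions

Some services tolerate errors in one direction better than in another. For example, identifying the road on which a vehicle travels mainly requires accuracy across the road. We now show that one circular noise function can serve all directional losses, whatever their shape and orientation.

**Theorem 14 (Directional universality).** *For every feasible ℓ, there is a circular noise function $U\in\mathcal N_{\ell'}$ that is directionally universal for ℓ, where*
$$\ell'(d)=(n+1)\ln\!\big(1+350(e^{\ell(d)}-1)\big)\le(n+1)\min\{\ell(d)+6,\ 350\,\ell(d)\}.$$

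We have not optimized the numerical constants. Replacing ℓ by $\ell^*$ only strengthens the statement, so until the end of its proof we assume that ℓ is finite and subadditive.

We use two classical inequalities for a symmetric convex set C.

- Anderson's inequality [21]: $\mathrm{vol}((C+u)\cap B_r)\le\mathrm{vol}(C\cap B_r)$ for every u.
- The dilation inequality of Lovász–Simonovits and Guédon [22, 23]: if μ is a log-concave probability measure and $t\ge1$, then $1-\mu(tC)\le(1-\mu(C))^{(t+1)/2}$.

### 6.1 Bounds on the Mass of a Convex Set

Let $T(\alpha)$ be the infimum of $1-f([-\alpha,\alpha])$ over all ℓ-constrained noise functions f on the real line. Put
$$\lambda=\sup_{r>0}re^{-\ell(r)},\qquad\pi_C(r)=\frac{\mathrm{vol}(C\cap B_r)}{\mathrm{vol}(B_r)}.$$

**Lemma 15 (Mass of a convex set).** *Let $F\in\mathcal N_\ell$. Let C be a compact symmetric convex set with nonempty interior, and let α be the largest radius with $B_\alpha\subseteq C$. Then $F(C)\le1-T(\alpha)$, and $F(C)\le e^{\ell(r)}\pi_C(r)$ for all $r>0$.*

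*Proof.* Take a boundary point of C of norm α, and a supporting linear functional ξ at this point, of dual norm 1. Then $C\subseteq\{|\xi|\le\alpha\}$. There is a unit vector v with $\xi(v)=1$. Translating along v shows that the density of ξ under F is ℓ-constrained on the line. This proves the first bound, and also shows that the infimum defining T is over a nonempty set.

For the second bound, average $F(C)\le e^{\ell(r)}F(C+v)$ over $v\in B_r$, and use Anderson's inequality:
$$F(C)\le e^{\ell(r)}\int F(u)\,\frac{\mathrm{vol}((u+C)\cap B_r)}{\mathrm{vol}(B_r)}\,du\le e^{\ell(r)}\pi_C(r).\qquad∎$$

**Lemma 16 (Tails on the line).** *We have $0<\lambda<\infty$. For all $d>0$ and $r\ge\alpha>0$:*

1. *$T(\alpha)\ge1-\alpha/\lambda$;*
2. *$T(\alpha+d)\le T(\alpha)\le e^{\ell(d)}\,T(\alpha+d)$;*
3. *$T(r)\le\dfrac\alpha r\cdot\dfrac{T(\alpha)}{1-T(\alpha)}$;*
4. *$d\le e\lambda\,(e^{\ell(d)}-1)$.*

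*Proof.* On the line, the second bound of Lemma 15 gives $0<f([-\alpha,\alpha])\le\alpha/(te^{-\ell(t)})$ for all $t>0$. This proves Statement 1 and the finiteness of λ. Statement 2 follows by translating the two tails of f outwards by d.

For Statement 3, let f have mass τ outside $[-\alpha,\alpha]$. Choose $x_0$ in this interval with $f(x_0)\ge(1-\tau)/(2\alpha)$. Cut the line at $x_0$, move each half outwards by $r-\alpha$, and fill the gap with the constant $f(x_0)$. The new function is the composition of f with a 1-Lipschitz map, so it is ℓ-constrained. It has mass τ outside $[-r,r]$ and mass at least $(1-\tau)r/\alpha$ inside. Normalize it and let $\tau\to T(\alpha)$.

For Statement 4, let $x=e^{-\ell(d)}$. Subadditivity gives $\lambda\ge kd\,x^k$ for all integers $k\ge1$, and in particular $x<1$. Choose k with $\frac{k-1}k\le x\le\frac k{k+1}$. On this interval, $kx^{k-1}(1-x)$ is nonincreasing in x, so it is at least $(\frac k{k+1})^k\ge1/e$. Hence $\lambda\ge dx/(e(1-x))$, as required. ∎

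### 6.2 The Construction

*Proof of Theorem 14.* Let $a=\lambda/128$ and $b=\lambda/16$. Define
$$\theta(r)=\min\{T(r),\ b/r\},\qquad U(u)=\frac{\theta(\bar r)}{Z\,\bar r^{\,n}}\quad\text{with }\bar r=\max(|u|,a),$$
where Z is the normalizing constant. It is finite because $\theta(r)\le b/r$. The function U is circular and nonincreasing in $|u|$.

*Privacy.* Let $\beta=1+350(e^{\ell(d)}-1)$. When $|u|$ increases by at most d, the radius $\bar r$ is multiplied by at most $1+d/a$. This is at most β, by Lemma 16(4) and $128e<350$. At the same time, $T(\bar r)$ is divided by at most $e^{\ell(d)}\le\beta$. Hence θ is divided by at most β, and U by at most $\beta^{n+1}=e^{\ell'(d)}$. The simplified bounds on ℓ′ follow from $\ln350<6$ and from Bernoulli's inequality.

*Tails.* On $[a,b]$ we have $\theta(r)=T(r)\ge1-r/\lambda$. Therefore $Z\ge n\kappa(\ln8-\frac1{16})>2n\kappa$, and
$$1-U(B_\alpha)\le\frac12\int_\alpha^\infty\frac{\theta(r)}r\,dr\qquad(\alpha\ge a).\tag{6}$$

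*Utility.* Let $F\in\mathcal N_\ell$, let C be bounded, symmetric and convex, and put $\varphi=F(C)$. By Corollary 6, we must show that $U(C)\ge\varphi$. We may assume that C is closed with nonempty interior. Let α be as in Lemma 15.

Suppose first that $\varphi>1/2$. Then $T(\alpha)\le1-\varphi<1/2$. Lemma 16 gives $\alpha>\lambda/2>a$, and $\theta(r)\le2\alpha T(\alpha)/r$ for $r\ge\alpha$. By (6),
$$U(C)\ge U(B_\alpha)\ge1-T(\alpha)\ge\varphi.$$

Suppose now that $\varphi\le1/2$, and let $x=2b=\lambda/8$. By (6) and $\theta(r)\le b/r$, we have $U(B_x)\ge3/4$. For $r\ge x$, apply the dilation inequality to the uniform measure on $B_r$, with $t=r/x$. Together with Lemma 15, this gives
$$1-\pi_C(x)\le(1-\pi_C(r))^{r/(2x)}\le\exp\!\Big(-\frac{re^{-\ell(r)}\varphi}{2x}\Big).$$
The radii $r<x$ do not affect the supremum that defines λ, since $x<\lambda$. Hence $\pi_C(x)\ge1-e^{-4\varphi}\ge\frac43\varphi$, where the last step uses concavity on $[0,\frac12]$.

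Finally, the restriction of U to $B_x$ is a mixture of uniform measures on balls $B_r$ with $r\le x$, and $\pi_C$ is nonincreasing. Thus $U(C)\ge U(B_x)\,\pi_C(x)\ge\varphi$. ∎

### 6.3 Optimality and Non-Circular Regions

**Proposition 17 (The factor n+1 is optimal).** *If the hypothesis of Proposition 10 holds for all directional losses, then $A^{n+1}e^{\varepsilon'}\ge c\,e^{(n+1)\varepsilon}$, where $c>0$ depends only on n and the norm.*

*Proof.* We keep the notation of the proof of Proposition 10, and again assume that η is small. Inequality (4) now also applies to the slabs $C_i=\{u\in B_1:-h\le u_i\le h\}$. For $h\le1$, their volume is at least $c_3h$, where $c_3>0$ depends only on n and the norm.

With $h=2nc_1\kappa\eta/c_3$, we get $1-F(C_i)\le1/(2n)$ for each i. Hence $F([-h,h]^n)\ge1/2$, and some point u of this cube satisfies $F(u)\ge\frac12(2h)^{-n}$. For small η, this point lies in $B_{1/2}$. As before, some $v\in B_{1/2}$ satisfies $F(v)\le c_2\eta/\kappa$. The inequality $F(u)\le e^{\varepsilon'}F(v)$ then bounds $\eta^{n+1}e^{\varepsilon'}$ from below by a positive constant. ∎

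Thus, as ε grows, the least budget of a directionally universal mechanism for (D, ε)-location privacy is $(n+1)\varepsilon+O(1)$. On the plane this is $3\varepsilon+O(1)$, compared with $2\varepsilon+O(1)$ for distance-based losses.

Since the norm in Theorem 14 is arbitrary, the theorem also applies to regions that are not circular.

**Corollary 18 (Convex regions).** *Let $\mathcal X$ be a compact convex region of the Euclidean plane with nonempty interior. There is a symmetric mechanism that is $(D,3\varepsilon+18)$-private on $\mathcal X$ and whose expected loss, for every directional loss, is at most that of every symmetric mechanism that is (D, ε)-private on $\mathcal X$.*

*Proof.* Privacy on $\mathcal X$ constrains a noise distribution exactly under the translations by $(\mathcal X-\mathcal X)\cap B_D$. This set is the closed unit ball of a norm, and for this norm the constraint is $\ell_{1,\varepsilon}$-privacy on the entire plane. The class of directional losses does not depend on the norm. Apply Theorem 14. ∎

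## 7 Comparison with ε-Geo-indistinguishability

We return to distance-based losses. For geo-indistinguishability, Theorem 8 requires no additional budget, in agreement with [4]. We show that this property characterizes that model.

**Theorem 19 (Universality without additional budget).** *Let ℓ be feasible. There is an ℓ-private mechanism that is universal for ℓ if and only if $\ell^*(d)=\varepsilon d$ for some $\varepsilon>0$.*

*Proof.* We may replace ℓ by $\ell^*$. If ℓ is linear then $\ell^\oplus=\ell$, and Theorem 8 applies. Conversely, assume that an ℓ-private universal mechanism exists. By Corollary 6, there is a universal $U\in\mathcal N_\ell$.

We first identify U. Let $Z=\int e^{-\ell(|u|)}du$. The function $e^{-\ell((|u|-\alpha)_+)}$ is ℓ-constrained. Its integral $Z_\alpha$ tends to Z as $\alpha\to0$, by dominated convergence and the continuity of ℓ almost everywhere. Universality gives
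$$U(B_\alpha)\ge\mathrm{vol}(B_\alpha)/Z_\alpha.\tag{7}$$
Hence there are points $u_j\to0$ with $\liminf U(u_j)\ge1/Z$. The privacy constraint then gives $U(u)\ge e^{-\ell(|u|)}/Z$ whenever ℓ is continuous at $|u|$. Both sides have integral 1, so they are equal almost everywhere. Substituting in (7) shows that $\ell(0+)=0$. By subadditivity, ℓ is continuous.

Let $\varepsilon=\sup_{a>0}\ell(a)/a\in(0,\infty]$. Since $\ell(d)\le\lceil d/a\rceil\,\ell(a)$, we have $\ell(a)>0$ for all $a>0$, and $\ell(a)/a\to\varepsilon$ as $a\to0$.

Suppose that ℓ is not linear. Then the points r at which ℓ has a derivative smaller than ε form a set of positive measure. If $\varepsilon=\infty$, this holds because monotone functions are differentiable almost everywhere. If $\varepsilon<\infty$, then ℓ is ε-Lipschitz, and a derivative equal to ε almost everywhere would make it linear.

At each such r, the ratio $(\ell(r)-\ell(r-a))/\ell(a)$ has a limit smaller than 1 as $a\to0$. Hence, for some integer $k\ge1$, the closed set
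$$S=\Big\{r\ge\tfrac2k\ :\ \ell(r)-\ell(r-a)\le\big(1-\tfrac1k\big)\ell(a)\ \text{ for all }a\in\big[0,\tfrac1k\big]\Big\}$$
has positive measure. Put $\alpha=1/k$, and for $0<\tau<\alpha$ define
$$\psi(r)=\min_{\tau\le a\le\alpha}\big(\ell(a)+\ell(|r-a|)\big).$$
By subadditivity, $e^{-\psi(|u|)}$ is ℓ-constrained and $\psi\ge\ell$ everywhere. Moreover,
$$\psi\le2\ell(\tau)\ \text{ on }[0,\tau],\qquad\psi=\ell\ \text{ on }[\tau,\alpha],\qquad\psi\ge\ell+\ell(\tau)/k\ \text{ on }S.$$

Replace $e^{-\ell(|u|)}$ by $e^{-\psi(|u|)}$. The mass inside $B_\alpha$ decreases by at most $2\kappa\tau^n\ell(\tau)$, which is $o(\ell(\tau))$ as $\tau\to0$. The mass outside decreases by at least
$$\big(1-e^{-\ell(\tau)/k}\big)\int_{|u|\in S}e^{-\ell(|u|)}du,$$
which is at least a positive constant times $\ell(\tau)$. For small τ, the ratio of inner to outer mass therefore increases strictly. After normalization, we obtain a member of $\mathcal N_\ell$ that gives $B_\alpha$ more mass than U does. This contradicts universality. ∎

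This result complements the comparison made in [1], where relaxing geo-indistinguishability to (D, ε)-location privacy improves utility once the noise is tuned to the loss. Theorem 19 shows that the optimum depends on the loss in every feasible model that is not equivalent to geo-indistinguishability. Theorem 8 shows that, for distance-based losses, tuning is never worth more than a doubling of the budget.

## 8 Conclusion

We have measured, in units of the privacy budget, the cost of not knowing the loss function of a service, when utility is taken at the worst location. For every feasible nondecreasing ℓ, a factor 2 suffices for all distance-based losses, in any dimension and norm. This factor is optimal, and the factor 1 is possible only for geo-indistinguishability. For (D, ε)-location privacy on the line and the plane, we obtained the exact cost and an explicit noise function. For directional losses, the optimal leading factor is n+1.

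Three questions remain open. The first is whether Theorem 12 extends to dimensions three and higher. The second is whether the budget in Theorem 14 can be lowered to exactly $(n+1)\ell$. The third is to find the cost of universality against non-symmetric mechanisms designed for a bounded region or for a known prior, which our benchmark does not cover.
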